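# The Path-TSP: One Dynamic Program for Two Solvable Cases

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Path-TSP asks for a shortest Hamiltonian path between two prescribed cities $s$ and $t$. Çela, Deineko and Woeginger showed that an instance with $n$ cities can be solved in $O(|t-s|n^5)$ time if its symmetric distance matrix is a Demidenko matrix. They obtained $O(n^3)$ time for Van der Veen matrices, that is, when $c_{ij}+c_{kl}\le c_{il}+c_{jk}$ for all $i<j<k<l$. We give a short, self-contained proof of both results. For each class the cities can be added one at a time so that they always form a cyclic interval, in which an optimal path has only a few loose ends. A single dynamic program then solves both problems for all $s$ and $t$. It also improves the running times, to $O(|t-s|n^3)$ and $O(n^2)$, respectively.

**Keywords:** *combinatorial optimization, Path-TSP, dynamic programming, Demidenko matrix, Van der Veen matrix.*

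## 1 Introduction

An instance of the Path-TSP consists of a symmetric $n\times n$ distance matrix and two different cities $s$ and $t$. The task is to order all cities, with $s$ first and $t$ last, so that the total distance between consecutive cities is as small as possible. By symmetry we may assume that $s<t$. The problem is NP-hard, and so it is natural to ask which conditions on the matrix make it easy.

For the classical TSP many such conditions are known, see the surveys [1, 5]. Far fewer are known for the Path-TSP. García and Tejel [8] and García, Jodrá and Tejel [7] solved the case of points in convex position in the plane. Çela, Deineko and Woeginger [2] then obtained the bound $O(|t-s|n^5)$ for Demidenko matrices. For Van der Veen matrices they obtained $O(n^3)$, and $O(n^2)$ if $s=1$. A detailed proof for Demidenko matrices is given in [3]. For Van der Veen matrices the only account we know is the outline in [2]. These proofs distinguish three cases according to the positions of $s$ and $t$. They decompose an optimal path into pyramidal subpaths or into several kinds of zigzags, and they develop recursions for these shapes.

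**Our contribution.** We prove both results without distinguishing cases for $s$ and $t$, and without recursions for special shapes. Our dynamic program has one rule: add a city and join it to at most two of the subpaths built so far. Its running time depends on how many ends of these subpaths must be remembered. Apart from $s$, $t$ and cities at the border of the set already added, two ends suffice for Demidenko matrices and one suffices for Van der Veen matrices. This gives the bounds $O(|t-s|n^3)$ (Theorem 1) and $O(n^2)$ (Theorem 2). Both matrix classes are taken exactly as defined in [2].

Several ingredients come from earlier work. Lemma 2.1 is the exclusion of "forbidden pairs of arcs" from [2], and its proof is the standard exchange argument with the potential function of [3, Lemma 3.2]. The nested intervals of Lemma 3.2 are a reformulation of the monotone peaks and valleys found in [2, 3], for which we give a direct proof. Recording how the ends of partial paths are paired is a standard technique, see Cook and Seymour [4]. Dynamic programs over families of $s$-$t$ cuts appear in the approximation algorithms of Traub and Vygen [9] and Zenklusen [10]. Cyclic intervals are suggested by the convex case, where the cities visited so far always form one. What we add is the two bounds on the number of ends, which let one generic algorithm replace the specialised ones. No result of the cited papers is used without proof.

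## 2 Definitions, notations and preliminaries

The set of cities is $V=\{1,\dots,n\}$, and $[a,b]$ denotes the interval $\{a,\dots,b\}$. Arithmetic operations, comparisons and table look-ups take unit time.

**Definition 1** An *$(s,t)$-TSP-path* is an ordering $\tau=\langle\tau_1=s,\tau_2,\dots,\tau_n=t\rangle$ of $V$. Its *arcs* are the pairs $(\tau_i,\tau_{i+1})$, and its *length* is the sum of their distances. The *direction* of an arc is increasing if $\tau_i<\tau_{i+1}$ and decreasing otherwise. An arc *jumps over* every city that lies strictly between its two cities.

**Definition 2** Let $C=(c_{ij})$ be a symmetric real matrix. It is a *Demidenko matrix* if

$$c_{ij}+c_{kl}\le c_{ik}+c_{jl}\qquad\text{whenever } i<j<k<l, \tag{1}$$

and it is a *Van der Veen matrix* if

$$c_{ij}+c_{kl}\le c_{il}+c_{jk}\qquad\text{whenever } i<j<k<l. \tag{2}$$

The second name is also used, for instance in [6], when (2) is required only for $k=j+1$. Like [2], we require all the inequalities (2).

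### 2.1 Overlapping arcs

Call an $(s,t)$-TSP-path *tight* if it is optimal and, among the optimal paths, minimizes the *span* $\sum_i|\tau_{i+1}-\tau_i|$. A tight path always exists.

Two different arcs of a path *overlap* if they have the same direction and, for some $x$, both run between $[1,x]$ and $[x+1,n]$. They then involve four different cities $i<j<k<l$, and their tails are either $i,j$ or $k,l$. The arcs are *crossing* if they join $i$ with $k$ and $j$ with $l$. They are *nested* if they join $i$ with $l$ and $j$ with $k$. We call $j$ and $k$ the *middle cities*. The following is immediate.

$(\ast)$ *If an arc $e$ jumps over a city $u$, and $f$ is an arc at $u$ with the same direction as $e$, then $e$ and $f$ overlap and $u$ is a middle city.*

**Lemma 2.1** *Consider two overlapping arcs of a tight path, with cities $i<j<k<l$.*

(i) *If $C$ is a Demidenko matrix, the arcs are nested.*

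(ii) *If $C$ is a Van der Veen matrix, the arcs are crossing and $k=j+1$.*

*Proof.* Let the arcs be $(u,u')$ and $(v,v')$, in this order along the path. Reversing the subpath from $u'$ to $v$ gives an $(s,t)$-TSP-path in which they are replaced by $(u,v)$ and $(u',v')$. The new arcs join $i$ with $j$ and $k$ with $l$, so the span drops by $2(k-j)>0$. By tightness the length must grow, and since $C$ is symmetric this means

$$c_{ij}+c_{kl}>c_{uu'}+c_{vv'}. \tag{3}$$

For crossing arcs (3) contradicts (1), which proves (i). For nested arcs it contradicts (2). Finally, suppose that (2) holds and that the arcs are crossing, with a city $x$ such that $j<x<k$. By (2),

$$c_{ij}+c_{xk}\le c_{ik}+c_{jx}\qquad\text{and}\qquad c_{jx}+c_{kl}\le c_{jl}+c_{xk}.$$

Adding these gives $c_{ij}+c_{kl}\le c_{ik}+c_{jl}$, again contrary to (3). □

### 2.2 The dynamic program

**Definition 3** A *block* is a nonempty set of cities that are consecutive in the cyclic order $1,2,\dots,n,1$. We read a block in this order, and we read $V$ from $1$ to $n$. A city of a block is *free* if it is not $s$, not $t$, and not among the first three or the last three cities of the block. A *sweep* is a chain of blocks $S_1\subset S_2\subset\dots\subset S_n=V$ with $|S_i|=i$.

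The *pieces* of a path $\tau$ in a set $S$ are the maximal subpaths of $\tau$ that lie in $S$. The first and last cities of the pieces are the *ends* of $\tau$ in $S$.

**Lemma 2.2** *Fix an integer $k\ge1$, and let a family $\mathcal F$ of blocks be given. Suppose that there are an optimal $(s,t)$-TSP-path $\tau$ and a sweep within $\mathcal F$ such that $\tau$ has at most $k$ free ends in each block of the sweep. Then an optimal $(s,t)$-TSP-path can be found in $O(|\mathcal F|\,n^k)$ time.*

The algorithm does not need to know $\tau$ or the sweep.

*Proof.* Consider a system of disjoint paths, possibly with single cities among them, that covers exactly a block $S$. Its *type* is $(S,M)$, where $M$ contains, for each path, the set of its one or two ends. A *state* is a type $(S,M)$ such that $S\in\mathcal F$ and at most $k$ free cities of $S$ occur in $M$. A block has at most eight cities that are not free. Hence $M$ involves at most $k+8$ cities, and there are $O(|\mathcal F|n^k)$ states.

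A *move* from $(S,M)$ chooses a city $v\notin S$ with $S\cup\{v\}\in\mathcal F$. It then chooses zero, one or two of the paths, and joins $v$ to one end of each. The cost of the move is the total distance of the new connections. This cost and the new type depend only on $(S,M)$ and the choices. We allow the move if the new type is a state. Since $v$ must be cyclically adjacent to $S$, there are $O(1)$ moves from each state.

Consider the sequences of moves that lead from a state with $|S|=1$ to the state $(V,\{\{s,t\}\})$. Each of them builds an $(s,t)$-TSP-path whose length is the total cost of the moves. Moreover, the pieces of $\tau$ in $S_1,\dots,S_n$ give such a sequence. Indeed, their types are states by assumption. Also, the $\tau$-neighbours in $S_i$ of the city added next are ends of pieces, and of different pieces because $\tau$ has no cycle. So a cheapest sequence builds an optimal path.

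Every move enlarges $S$, so the states and moves form an acyclic digraph, in which a cheapest sequence is found in linear time. A state can be addressed in constant time by the number of its block, its free ends and one of boundedly many patterns. The table that numbers the blocks by their first and last cities takes $O(n^2)$ time to set up, which is within the bound because $|\mathcal F|\ge n$. □

## 3 The Path-TSP on Demidenko distance matrices

In this section $C$ is a Demidenko matrix and $\tau$ is a tight $(s,t)$-TSP-path with $s<t$. We construct a sweep along which $\tau$ never has more than two pieces.

Let $R_1,\dots,R_m$ be the maximal monotone subpaths of $\tau$, in order, and put $R_0=\langle s\rangle$ and $R_{m+1}=\langle t\rangle$. We call $R_0,\dots,R_{m+1}$ the *runs*, and write $I_h$ for the smallest interval containing $R_h$. Different runs whose indices have the same parity are disjoint, and all their arcs have the same direction. Consecutive runs share a city, which is the largest city of both or the smallest city of both. Hence one of $I_h$ and $I_{h+1}$ contains the other.

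**Lemma 3.1** *Let $g\ne h$ have the same parity. If $R_g$ has a city in $I_h$, then a single arc of $R_h$ jumps over all cities of $R_g$.*

*Proof.* A city $u$ of $R_g$ in $I_h$ is not on $R_h$, so some arc $e$ of $R_h$ jumps over it. Let $f$ be an arc of $R_g$ at $u$. By $(\ast)$ and Lemma 2.1(i), $e$ and $f$ are nested, and $f$ is the inner arc. Thus $e$ also jumps over the other city of $f$. Repeat this along $R_g$ in both directions. □

It follows that the path spirals outwards from $s$, runs from $1$ to $n$, and spirals inwards to $t$.

**Lemma 3.2** *There is an index $r\in[1,m]$ such that*

(i) $I_0\subseteq\dots\subseteq I_{r-1}\subseteq I_r=V\supseteq I_{r+1}\supseteq\dots\supseteq I_{m+1}$;

(ii) *$I_{r-1}=[1,q]$ and $I_{r+1}=[p,n]$ for some $q<p$;*

(iii) *$R_g$ has no city in $I_h$ if $h<r$ and $g\ge h+2$, or if $h>r$ and $g\le h-2$.*

*Proof.* (i) Choose $r$ with $|I_r|$ largest. Then $1\le r\le m$ and $I_{r-1}\subseteq I_r$. Suppose that $I_h\subseteq I_{h+1}$ for some $h\in[1,r-1]$. The last city of $R_{h-1}$ lies in $I_h$, hence in $I_{h+1}$. By Lemma 3.1 an arc of $R_{h+1}$ jumps over all of $R_{h-1}$, and therefore

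$$R_{h+1}\text{ has no city in }I_{h-1}. \tag{4}$$

In particular the last city of $R_h$ is outside $I_{h-1}$, which forces $I_{h-1}\subseteq I_h$. Downward induction gives $I_0\subseteq\dots\subseteq I_r$, and also (4) for every $h\in[1,r-1]$. The same argument for the reversed path gives $I_r\supseteq\dots\supseteq I_{m+1}$. Thus $I_r$ contains every city.

(ii) The run $R_r$ connects $1$ and $n$, so one of $R_{r-1}$ and $R_{r+1}$ contains $1$ and the other contains $n$. No arc jumps over $1$ or $n$. By Lemma 3.1, neither of the two runs has a city in the interval of the other. Hence $I_{r-1}$ and $I_{r+1}$ are disjoint. Since $s\in I_{r-1}$, $t\in I_{r+1}$ and $s<t$, the interval containing $1$ is $I_{r-1}$.

(iii) Let $h<r$ and $g\ge h+2$. If $g\le r$, then by (4) the run $R_g$ avoids $I_{g-2}\supseteq I_h$. If $g>r$, then $R_g$ lies in $I_{r+1}$, which is disjoint from $I_{r-1}\supseteq I_h$. The other half is symmetric. □

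**Lemma 3.3** *There is a sweep with $S_1=\{s\}$ and $S_{n-1}=V\setminus\{t\}$ such that $\tau$ has at most two pieces in each of its blocks.*

*Proof.* Let an interval grow, one city at a time, from $I_0=\{s\}$ through $I_1,\dots,I_{r-1}=[1,q]$ to $[1,p-1]$. Its complement is now $I_{r+1}$. Let this complement shrink, one city at a time and always remaining an interval, through $I_{r+2},\dots,I_{m+1}=\{t\}$. Finally add $t$. This is a sweep, and each of its blocks $S\neq V$ is of one of the following kinds.

(a) *$S$ is an interval with $I_{h-1}\subseteq S\subseteq I_h$, where $1\le h<r$.* A monotone path meets an interval in a subpath or not at all. So $S$ contains $R_0,\dots,R_{h-1}$ and an initial part of $R_h$, which together form one subpath of $\tau$, and it contains at most one subpath of $R_{h+1}$. By Lemma 3.2(iii) it contains nothing else. Hence there are at most two pieces.

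(b) *$S=[1,j]$ with $q\le j<p$.* Then $S$ consists of $R_0,\dots,R_{r-1}$ and an initial part of $R_r$, so there is one piece.

(c) *$V\setminus S$ is an interval with $I_{h+1}\subseteq V\setminus S\subseteq I_h$, where $r<h\le m$.* The argument of (a) for the reversed path shows that $\tau$ has at most two pieces in $V\setminus S$. As $\tau$ starts in $S$ and finishes in $V\setminus S$, it has equally many pieces in the two sets. □

**Theorem 1** *For an $n\times n$ Demidenko distance matrix and any two different cities $s$ and $t$, an optimal $(s,t)$-TSP-path can be found in $O(|t-s|\,n^3)$ time.*

*Proof.* Assume that $s<t$. Let $\mathcal F$ consist of $V$ and of all blocks that contain $s$ but not $t$. The last city of such a block lies in $[s,t-1]$, so $|\mathcal F|=O((t-s)n)$. The sweep of Lemma 3.3 lies within $\mathcal F$. By Lemma 2.2 with $k=2$, it suffices to show that $\tau$ has at most two free ends in each $S_i$.

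This is clear if $\tau$ has one piece in $S_i$. Otherwise it has two pieces, and so $1<i<n$. Let $v\neq s$ be the city in $S_i\setminus S_{i-1}$. It is an end in $S_i$, since otherwise $\tau$ would have three pieces in $S_{i-1}$. It is the first or last city of $S_i$, since $S_{i-1}$ is a block. Thus $s$ and $v$ are two of the at most four ends, and neither is free. □

*Remark.* We also recover the fact from [2] that $\langle1,2,\dots,n\rangle$ is optimal for $s=1$ and $t=n$. If $r\ge2$, then $s\in I_2$, so by Lemma 3.1 some arc jumps over $s$. Hence $s=1$ forces $r=1$. Likewise $t=n$ forces $r=m$, and then $\tau$ is monotone.

## 4 The Path-TSP on Van der Veen distance matrices

For this class the cities can be added in their natural order.

**Lemma 4.1** *Let $C$ be a Van der Veen matrix. For any three consecutive cities $u-1,u,u+1$, at most one arc of a tight path jumps over all three.*

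*Proof.* Suppose that two arcs do. If they had the same direction, they would overlap with $u$ strictly between their middle cities, contrary to Lemma 2.1(ii). So their directions are opposite. Take any arc $f$ at $u$, and let $e$ be the one of the two arcs that has the direction of $f$. By $(\ast)$ and Lemma 2.1(ii), $e$ and $f$ are crossing, and their middle cities are $u$ and one of $u-1$, $u+1$. Each of two crossing arcs contains a middle city, so $e$ contains one of $u-1,u,u+1$. But $e$ jumps over all three. □

**Theorem 2** *For an $n\times n$ Van der Veen distance matrix in the sense of (2) and any two different cities $s$ and $t$, an optimal $(s,t)$-TSP-path can be found in $O(n^2)$ time.*

*Proof.* Let $\tau$ be a tight path, and let $\mathcal F$ be the sweep formed by the $n$ blocks $[1,j]$. A free end of $\tau$ in $[1,j]$ is at most $j-3$. It differs from $s$ and $t$, so it has two neighbours on $\tau$, and as it is an end, one of them exceeds $j$. The arc between the end and this neighbour jumps over $j-2$, $j-1$ and $j$. Different free ends give different arcs, so by Lemma 4.1 there is at most one free end. Now apply Lemma 2.2 with $k=1$. □

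## 5 Conclusions and perspectives

The two solvable cases of [2] follow from one exchange argument and one dynamic program. They differ only in the blocks that are used and in the number of free ends. Demidenko matrices need $O(|t-s|n)$ blocks and two free ends, while Van der Veen matrices need $n$ blocks and one free end.

Lemma 2.2 assumes nothing about the matrix except symmetry, so it may be useful for other classes as well. We leave open whether the Demidenko case can be solved in $O(n^3)$ time for all $s$ and $t$. Our argument also does not cover the larger class in which (2) is required only for $k=j+1$.
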